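# An Exponential Lower Bound for the Sparse Smoothing Newton Method on Discrete Optimal Transport Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared smoothing Newton method of Hou, Liang and Toh solves the discrete optimal transport (OT) problem with the help of the Huber function, which keeps the Newton systems sparse. We ask how many of these systems the method has to solve, and we show that the number can be exponential. For every large $L$ we construct an OT problem with $O(L)$ sources and sinks, costs in $[0,1]$ and $O(L)$-bit data, on which the method, started at the origin, needs more than $2^L$ iterations to reach accuracy $2^{-O(L)}$. This holds for the step-halving line search and all admissible values of the other parameters. During these iterations the iterates are bounded and the Newton systems are sparse. We also bound the iteration count by a polynomial in the problem size and the reciprocal of the tolerance. The method is therefore pseudo-polynomial, but not polynomial, on OT problems.

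## 1 Introduction

We consider the discrete optimal transport (OT) problem

$$
\min_{X\in\mathbb R^{n\times n}}\ \langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1=a,\ \ X^T\mathbf 1=b,\ \ X\ge0. \tag{1}
$$

We call it *normalized* if $a$ and $b$ are probability vectors and all entries of $C$ lie in $[0,1]$. A normalized problem has a totally unimodular constraint matrix, and it has a primal-dual solution whose entries are bounded by one. It can be solved in polynomial time by interior point methods or by a suitable network simplex method [10].

Hou, Liang and Toh [7] proposed a squared smoothing Newton (SqSN) method for the KKT system of (1). Their smoothing function is the Huber function, which vanishes on the negative half-line. Hence only a few entries of $X$ enter each Newton system, and in their experiments the method is faster than commercial barrier solvers. They proved that accumulation points are solutions, and that convergence is superlinear under a nonsingularity condition. They gave no bound on the number of iterations.

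The SqSN method descends from [11, 12, 8], where global convergence and local rates are studied. More recently, a polynomial iteration bound was obtained for a path-following smoothing Newton method [2], and a bound polynomial in the reciprocal of the tolerance for a semismooth Newton method [3]. These are different algorithms. Less is known about lower bounds. The undamped Newton-min method for linear complementarity problems can cycle [1]. The closest result that we know is due to Dussault, Frappier and Gilbert [5]. They showed that the Newton-min method with the Harker–Pang line search may need $n$ iterations on Fathi's problem [6] of order $n$. Exponential examples are classical for pivoting methods [9, 6], and Zadeh [13] constructed them for network flows; see also [4].

This paper studies the following question: *does the SqSN method solve normalized OT problems with polynomially many of its sparse Newton steps?*

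We show that it does not. Theorem 2 gives normalized problems of size $n$, with $O(n)$-bit data, on which the method takes $2^{\Omega(n)}$ iterations to reach accuracy $2^{-O(n)}$. The method starts at the origin, and its parameters are fixed before the problem is chosen. The parameter values used in [7] are covered, with any fixed $\sigma>0$. Theorem 1 shows that every exponential lower bound of this kind must involve an exponentially small tolerance.

At the core of our example is a network in which each level switches twice as often as the previous one. This doubling idea is Zadeh's [13], and we express it through iterated tent maps. A network with many breakpoints does not by itself slow down a Newton method, because a Newton step can jump over breakpoints. Moreover, each passage through the quadratic piece of the Huber function creates an error, and the example must survive exponentially many passages. We deal with this in three steps.

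1. An easy block carrying almost all of the mass drives the smoothing parameter far below the scale of the remaining mass.
2. One half step then places the iterate on the network, with residuals that prevent the line search from skipping a breakpoint.
3. Inside the quadratic piece, step halving and the Newton step combine into a contraction. Every passage therefore ends in the same way, and the errors do not compound.

Section 2 recalls the method and gives the upper bound. Section 3 constructs the instances and carries out the first two steps. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminary

We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean or Frobenius norm. Scalar functions and products of vectors are taken entrywise. Constants in asymptotic notation depend only on the parameters of the algorithm, and never on the iteration. Arithmetic is exact.

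### 2.1 The squared smoothing Newton method

Let $x=\mathrm{vec}(X)$, $c=\mathrm{vec}(C)$ and $d=(a;b)$. Write the equality constraints of (1) as $Ax=d$, with multiplier $y=(f;g)$. Fix parameters

$$
\sigma,\kappa_p,\kappa_c,\epsilon^0>0,\qquad r\in(0,1),\qquad \delta:=r\epsilon^0<1,\qquad \tau\in(0,1],\qquad \mu\in(0,\tfrac12),
$$

and put $\bar\mu=\mu(1-\delta)$, $z=\sigma(c-A^Ty)$ and $w=x-z$. For $\epsilon>0$ the Huber function is

$$h(\epsilon,w)=\max_{0\le t\le1}\ \big(tw-\tfrac12\epsilon t^2\big).
$$

It is jointly convex and continuously differentiable. The maximum is attained at $D=\min\{1,\max\{0,w/\epsilon\}\}$. We call an entry *off* if $w\le0$ and *on* if $w\ge\epsilon$. In between, $h=w^2/(2\epsilon)$. Define

$$
P=Ax+\kappa_p\epsilon y-d,\qquad Q=(1+\kappa_c\epsilon)x-h(\epsilon,w),\qquad \widehat{\mathcal E}=(\epsilon;P;Q),
$$

and let $\theta=\|\widehat{\mathcal E}\|$ and $\phi=\theta^2$. Note that

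$$
|Q-\min\{x,z\}|\le\kappa_c\epsilon|x|+\epsilon/2. \tag{2}
$$

The following is Algorithm 1 of [7], started at the origin, with the backtracking factor $1/2$ used there.

> **Algorithm 1.** Start from $(\epsilon,x,y)=(\epsilon^0,0,0)$ and repeat:
>
> 1. Set $\epsilon^+=\delta\min\{1,\theta^{1+\tau}\}$.
> 2. Solve $\widehat{\mathcal E}+\widehat{\mathcal E}'\Delta=(\epsilon^+;0;0)$ for $\Delta=(\Delta\epsilon;\Delta x;\Delta y)$.
> 3. Move by $\alpha\Delta$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ that passes the test $\phi_\alpha\le(1-2\bar\mu\alpha)\phi$.

A subscript $\alpha$ denotes a value at the trial point with step size $\alpha$, and a superscript $+$ denotes the value for $\alpha=1$. By [7, Lemmas 1–3], the Jacobian is nonsingular, the line search terminates, and $0<\epsilon^+\le\epsilon$ at every iterate.

The Newton equations read

$$
Ax^++\kappa_p(\epsilon\Delta y+\epsilon^+y)=d, \tag{3}
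$$

$$
(1-D)x^++Dz^++\kappa_c(\epsilon\Delta x+\epsilon^+x)+\tfrac12\epsilon^+D^2=0. \tag{4}
$$

Along the Newton direction we have the identity

$$
\widehat{\mathcal E}_\alpha=(1-\alpha)\widehat{\mathcal E}+\big(\alpha\epsilon^+;\ \alpha^2\kappa_p\Delta\epsilon\,\Delta y;\ \alpha^2\kappa_c\Delta\epsilon\,\Delta x-R_\alpha\big), \tag{5}
$$

where

$$
R_\alpha=h(\epsilon_\alpha,w_\alpha)-Dw_\alpha+\tfrac12\epsilon_\alpha D^2
$$

is the error made in linearizing $h$. By convexity, $R_\alpha\ge0$ and $R_\alpha/\alpha$ is nondecreasing in $\alpha$. The error vanishes on an entry that is on at both ends of the step, or off at both ends.

### 2.2 A pseudo-polynomial upper bound

**Theorem 1.** *On a normalized problem with $n\ge2$, and for $\mathrm{tol}\in(0,1)$, Algorithm 1 reaches $\theta\le\mathrm{tol}$ within $n^{O(1)}\,\mathrm{tol}^{-(2+3\tau)}$ iterations. This remains true if the line search is allowed to reject steps that pass the test with equality.*

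*Proof.* See Appendix A. ∎

### 2.3 Symmetric problems

Our instances satisfy $C=C^T$ and $a=b$. The Newton direction is unique, so all iterates satisfy $X=X^T$ and $f=g$. We therefore regard $x,z,w,Q$ as functions on the edges $ij$ of a graph with loops, with $z_{ij}=\sigma(C_{ij}-f_i-f_j)$. We write $Bx=X\mathbf 1$.

In $\phi$, each vertex residual and each non-loop edge is counted twice, and each loop once. The next fact follows by eliminating leaves.

**Fact 1.** *Let $T$ be a tree on at most $n$ vertices, together with one loop.*

*(i) The equation $Bx=\xi$ has a unique solution supported on $T$, and $\|x\|_\infty\le\|\xi\|_1$. For a non-loop edge $e$, let $U$ be the component of $T-e$ without the loop. Let $\chi:U\to\{\pm1\}$ alternate along edges and equal $1$ at the endpoint of $e$. Then $x_e=\sum_{i\in U}\chi_i\xi_i$.*

*(ii) Every $f$ satisfies $\|f\|_\infty\le n\max_{ij\in T}|f_i+f_j|$.*

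## 3 A Family of Hard Instances

Throughout, $L\to\infty$ and $n=O(L)$. The notation $\tilde O(\cdot)$ hides a fixed power of $L$. We set

$$
M=10^4L,\qquad \alpha_*=2^{-5L},\qquad \gamma_j=2^{-L-2j},\qquad q_*=\sqrt2-1.
$$

Since $0<\bar\mu<1/2$, the equation

$$
(1-\bar\mu)(67\cdot10^4\lambda^2+118)=2\cdot10^4\lambda \tag{6}
$$

has a root in $(1/100,1/10)$. Let $\lambda$ be this root rounded to $L$ bits, and let $\beta=M\lambda$.

### 3.1 The graph

The graph $G$ has vertices $u_j,v_j$ for $-M<j\le L$, and a *root* $v_{L+1}$. Its edges are:

- the *rungs* $u_jv_j$, for $-M<j\le L$;
- the *links* $u_jv_{j+1}$, for $-M<j\le0$;
- two *switches* $e_{j,+}=u_jv_{j+1}$ and $e_{j,-}=v_jv_{j+1}$, for each *level* $1\le j\le L$;
- a loop at every vertex.

We define vertex weights $\hat a$ and $\pi$ as follows. For $j\le0$, let $\hat a(u_j)=\lambda$, $\hat a(v_j)=2\lambda$ and $\pi(u_j)=\pi(v_j)=\lambda$. At all other vertices, let $\hat a=3$ and $\pi=1$.

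For $s\in\{\pm1\}^L$, let $T(s)$ consist of the rungs, the links, the root loop and the switches $e_{j,s_j}$. This is a spanning tree with one loop. By Fact 1, the solution of $Bx=\hat a$ on $T(s)$ equals $-\beta$ on the link $u_0v_1$. On the switch of level $j$ it equals

$$
F_j(s)=-s_1s_2\cdots s_j\,\beta. \tag{7}
$$

Thus changing one switch reverses the flow at that level and at all later levels.

We also need a vector $\bar x$ on the edges of $G$. It equals $0$ on links, $6\lambda$ on rungs with $j\le0$, and $12$ on the other rungs. On the switches,

$$
\bar x(e_{j,+})=-2+2\alpha_*\beta\,2^{L-j},\qquad \bar x(e_{j,-})=-2-2\gamma_j.
$$

Its values on loops are determined by $B\bar x=\hat a$. Up to $O(2^{-L})$ they are:

| loop at | $u_j$, $j\le0$ | $v_j$, $j\le0$ | $v_1$ and $u_j$, $j\ge1$ | $v_j$, $2\le j\le L$ | root |
|---|---|---|---|---|---|
| $\bar x$ | $-5\lambda$ | $-4\lambda$ | $-7$ | $-3$ | $7$ |

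### 3.2 The marginals

Add $p\ge2$ further vertices, called the *reservoir*, with all costs among them equal to zero. The constant $p$ is fixed below. For a small mass unit $m>0$, put $S=m\|\hat a\|_1$ and

$$
a=m\hat a\ \text{ on }G,\qquad a=(1-S)/p\ \text{ on the reservoir}.
$$

To choose $m$, we study the *auxiliary run*, in which all costs outside the reservoir block are $+\infty$. This means that $h=D=0$ on those entries, so they stay zero by (4). By symmetry, $x$ and $f$ take single values $x_\circ$ and $f_\circ$ on the reservoir.

On $G$ we have $f=\Gamma a$ for a scalar $\Gamma$, and (3) gives

$$
\Gamma^+=(1-\epsilon^+/\epsilon)\Gamma+1/(\kappa_p\epsilon).
$$

If $0\le\kappa_p\epsilon\Gamma\le1$, then $\Gamma^+\ge\Gamma$ and $\kappa_p\epsilon_\alpha\Gamma_\alpha\le1-\alpha^2(1-\epsilon^+/\epsilon)^2$. Hence $\Gamma$ is nondecreasing along the run, and

$$
0\le\kappa_p\epsilon\Gamma\le1\le\kappa_p\epsilon\Gamma^+\le2. \tag{8}
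$$

Let $\nu=\|\hat a\|^2/\|\hat a\|_1^2\asymp1/L$. The merit function of the auxiliary run is

$$
\phi=\|V\|^2+\zeta^2,\qquad V=(\epsilon,\sqrt{2p}\,P_\circ,pQ_\circ),\qquad \zeta^2=2\nu S^2(1-\kappa_p\epsilon\Gamma)^2\le2S^2.
$$

At every iterate $\phi\le(\epsilon^0)^2+2$. Suppose that $f_\circ>0$. Then the bounds on $P_\circ$ and $Q_\circ$ give $x_\circ=O(1/p)$ and $h(\epsilon^0,w_\circ)\le h(\epsilon,w_\circ)=O(1/p)$. Hence $2\sigma f_\circ=w_\circ-x_\circ=O(p^{-1/2})$. We fix $p$ so large that $f_\circ\le1/2$ at every iterate.

The following lemma says that $m$ can be chosen so that the smoothing parameter jumps over it in one step, landing at a prescribed position on the dyadic scale.

**Lemma 1.** *For large $L$, there are a dyadic rational $m$ with $O(L)$ bits, an index $J$, and a number $\vartheta\in[\delta2^{-48L/\tau},\,2^{-24L/\tau}]$, such that $m\asymp\vartheta^{1+\tau/2}$ and the auxiliary run satisfies:*

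*(a) $\epsilon^{J-1}\asymp\vartheta=o(\epsilon^{J-2})$, and the step from iterate $J-1$ has size one;*

*(b) $\epsilon^J=(1+o(1))\delta\vartheta^{1+\tau}$, $\|V^J\|=O(\epsilon^J)$, and $(x^J_\circ,f^J_\circ)=(p^{-2},0)+o(1)$;*

*(c) $2\beta m/\epsilon^J=(1+o(1))\frac9{16}q_*2^\ell$ for an integer $\ell$.*

*Proof.* We first treat a fixed number of iterations. In the unknowns $(\epsilon,x_\circ,f_\circ,\Gamma)$, the run depends on the data only through $S$ and $\nu S^2$.

Let $F(S,\nu)$ be analytic near the origin. Then either $F\equiv0$, or $F=S^i(c_0\nu^l+O(\nu^{l+1})+O(S))$ with $c_0\ne0$. So $F$ has one and the same sign for all large $L$ and all $0<S\le2^{-L}$.

If the current iterate is analytic in $(S,\nu S^2)$, every branching in the next iteration is decided by the sign of such a function. This covers the pieces of $h$, the minimum in $\epsilon^+$, and the line search tests. Only boundedly many tests occur, since at $S=0$ all short steps pass strictly (Appendix A).

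By induction, for each fixed $k$, iterate $k$ is given by a single analytic function when $L$ is large. It therefore differs by $O(S)$ from its value at $S=0$. These values form a run of Algorithm 1 on the $p\times p$ problem with zero costs, except that ties may have been rejected. We call this the *limit run* and mark its quantities by tildes. It does not depend on $L$.

By Theorem 1, $\tilde\theta_k\to0$. In view of (2), along the limit run,

$$
px_\circ+\kappa_p\epsilon f_\circ\to1/p,\qquad \kappa_c\epsilon x_\circ+\min\{x_\circ,-2\sigma f_\circ\}\to0.
$$

The first relation gives $x_\circ\ge p^{-2}-o(1)$ when $f_\circ\le0$, and $x_\circ\le p^{-2}+o(1)$ when $f_\circ>0$. In both cases the second relation forces $f_\circ\to0$. Hence $x_\circ\to p^{-2}$.

Near this limit the reservoir entries are on, and $(\epsilon,x_\circ,f_\circ)\mapsto V$ is smooth with a nonsingular Jacobian. By (5), a full step maps $V$ to

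$$
V^+=\big(\epsilon^+;\ (\epsilon^+-\epsilon)\,N(V,S)\,[(\epsilon^+;0;0)-V]\big),\qquad \epsilon^+=\delta(\|V\|^2+\zeta^2)^{(1+\tau)/2},
$$

where $N$ is a smooth matrix function. Thus $\|V^+\|=O(\theta^{1+\tau})$, and the derivative of $V^+$ with respect to $(V,\zeta,S)$ is $O(\theta^\tau)$. In particular, the limit run eventually takes full steps, with $\tilde\theta_{k+1}\asymp\tilde\epsilon^{k+1}=\delta\tilde\theta_k^{1+\tau}$.

Let $J$ be the first index with $\vartheta:=\tilde\theta_{J-1}\le2^{-24L/\tau}$. Then $\vartheta\ge\delta\tilde\theta_{J-2}^{1+\tau}\ge\delta2^{-48L/\tau}$. Choose $m\in[\vartheta^{1+\tau/2},2\vartheta^{1+\tau/2}]$ so that

$$
2\beta m/(\delta\vartheta^{1+\tau})\in\tfrac9{16}q_*2^{\mathbb Z},
$$

and round it to $L$ significant bits. Then $S=o(\vartheta)$.

Fix a large $k_0$, and a constant $K\ge3$ with $\|V^{k_0}-\tilde V^{k_0}\|\le KS$. Suppose that $\|V^k-\tilde V^k\|\le KS$ for some $k_0\le k<J$. Then $\theta_k=(1+o(1))\tilde\theta_k$. The full step has residual $O(\theta_k^{1+\tau}+S)$, so it is accepted. Moreover,

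$$
\|V^{k+1}-\tilde V^{k+1}\|\le O(\tilde\theta_k^\tau)(K+3)S\le KS,
$$

because $k_0$ is large. So the bound persists up to $J$, and the last step gives $\|V^J-\tilde V^J\|=O(\vartheta^\tau S)=o(\vartheta^{1+\tau})$. Statements (a)–(c) follow. ∎

### 3.3 The cost matrix

Let $f^J$ and $\epsilon^J$ be taken from the auxiliary run. On the edges of $G$, set

$$
C_{ij}=f^J_i+f^J_j-\frac m\sigma\big(\pi_i+\pi_j+\kappa_c\epsilon^J\bar x_{ij}\big), \tag{9}
$$

rounded to $O(L)$ bits with error at most $(\epsilon^J)^2$. All entries that belong neither to $G$ nor to the reservoir block have cost $1$.

By (8) and Lemma 1, $\Gamma^J\asymp1/\vartheta$. So on $G$,

$$
C_{ij}=(1+o(1))\Gamma^J(a_i+a_j)\asymp\vartheta^{\tau/2},
$$

and the problem is normalized.

Algorithm 1 on this problem agrees with the auxiliary run up to iterate $J$. Indeed, $\Gamma^{J-1}=o(\Gamma^J)$ by (8), and $f_\circ\le1/2$. So all entries outside the reservoir block are off at iterates $0,\dots,J-1$. A trial step rejected in the auxiliary run is still rejected, since finite costs can only add to $\phi_\alpha$. Finally, the full step to iterate $J$ has residual $\tilde O(m)=o(\vartheta)$, so it is still accepted.

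**Change of units.** From now on we measure $x,z,w,f,R_\alpha,\widehat{\mathcal E}$ in units of $m$, and $\phi$ in units of $m^2$. We keep $\epsilon$ for the actual smoothing parameter and write

$$
\eta=\epsilon/m=O(2^{-12L}).
$$

The Huber function becomes $h(\eta,w)$, the last term in (4) becomes $\eta^+D^2/2$, and the marginals on $G$ become $\hat a$.

At all iterates considered below, the unscaled potentials are $o(1)$ and $\epsilon\asymp\epsilon^J$. Consequently $\epsilon f=O(\eta)$, the entries of cost $1$ are off and stay zero, and (3)–(4) split into a system on $G$ and a system on the reservoir.

The reservoir plays no further role. Its Newton direction is $O(\|V\|)$, so its entries are on at every trial point. By (5), a step multiplies its residuals by $1-\alpha$ and adds $O(\alpha^2\epsilon\|V\|)$. They therefore remain $O(\eta)$.

**Lemma 2.** *The step from iterate $J$ has size $1/2$. The resulting iterate, marked "in", satisfies on $G$*

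$$
x^{\rm in}=\tfrac12\bar x+\tilde O(\eta),\qquad z^{\rm in}_{ij}=-\tfrac12(\pi_i+\pi_j)+\tilde O(\eta).
$$

*At this iterate,*

$$
(1-\bar\mu)\phi=(1+o(1))\,\beta/2,\qquad \beta/\eta=(1+o(1))\tfrac9{16}q_*2^\ell. \tag{10}
$$

*Proof.* At iterate $J$ we have, on $G$,

$$
x=0,\qquad z_{ij}=-\pi_i-\pi_j-\kappa_c\epsilon\bar x'_{ij},
$$

where $\bar x'=\bar x+O(\eta)$ accounts for the rounding in (9). All edges of $G$ are on. Put $\psi=\pi+\sigma\Delta f-\eta^+/4$. Then (4) becomes

$$
\kappa_c\epsilon\,(x^+-\bar x')_{ij}=\psi_i+\psi_j.
$$

Hence $x^+-\bar x'$ is orthogonal to all symmetric matrices on $G$ with zero row sums. It therefore has the least norm among the symmetric matrices on $G$ with its row sums. Fact 1 gives

$$
\|x^+-\bar x'\|=\tilde O(\|B(x^+-\bar x')\|),\qquad \|\psi\|=\tilde O(\epsilon\|x^+-\bar x'\|).
$$

By (3), $B(x^+-\bar x')=\tilde O(\eta+\epsilon\|\psi\|)$. It follows that $x^+=\bar x+\tilde O(\eta)$, $z^+=\tilde O(\eta)$ and $\Delta f=\tilde O(1)$.

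We can now evaluate the merit function by (2). Up to an additive $O(1)$,

$$
\phi=34M\lambda^2+68L,\qquad \phi_1=41M\lambda^2+74L,\qquad \phi_{1/2}=\tfrac14(67M\lambda^2+118L).
$$

So $\phi_1>\phi$ and $\phi_{1/2}<\phi/2$. The full step is rejected and the half step is accepted.

The first part of (10) now follows from (6). The unscaled residual at iterate $J$ is $o(\vartheta)$, so $\epsilon^+=o(\epsilon^J)$. Hence $\epsilon^{J+1}=(\frac12+o(1))\epsilon^J$, and the second part follows from Lemma 1(c). ∎

At iterate $J+1$, the rungs, the links and the root loop have $w\ge\lambda-o(1)$. The other loops of $G$ have $w\le-\lambda+o(1)$. On the switches,

$$
w^{\rm in}(e_{j,+})=\alpha_*\beta\,2^{L-j}+\tilde O(\eta),\qquad w^{\rm in}(e_{j,-})=-\gamma_j+\tilde O(\eta). \tag{11}
$$

Every switch is thus close to its breakpoint, while its residual $Q$ is close to $-1$.

## 4 The Lower Bound

We now show that Algorithm 1 visits all $2^L$ trees $T(s)$. Put $W=\beta2^{-4L}$. We use the following terms.

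- The *age* of an iterate or trial point is the sum of the step sizes leading to it from iterate $J+1$.
- A point is *tame* if its age is at most $2^{-4L}$ and, at each level, either one switch has $|w|\le W$ or both switches have $w\le W$.
- For a switch $e\in T(s)$, a point has *type* $(s,e)$ if all edges of $T(s)-e$ are on and all edges of $G$ outside $T(s)$ are off.
- The run is *regular* up to an iterate if that iterate, and all earlier ones from $J+1$ on, are tame and have a type.

### 4.1 The Newton direction and the line search

**Lemma 3.** *Suppose that the run is regular up to an iterate of type $(s,e)$, where $e$ has level $j$. Let $U$ be as in Fact 1, and let $\omega=\kappa_p\epsilon|U|/\sigma$.*

*(a) On $G$ we have $x^+=\tilde O(1)$ and $\Delta f=\tilde O(|w_e^+|)$. On the edges that are on, $z^+=\tilde O(\eta)$. Moreover,*

$$
w_e^+=(1+\tilde O(\eta))\frac{F_j(s)}{D_e+\omega},\qquad \Delta w(e_{j,+})+\Delta w(e_{j,-})=\tilde O(1). \tag{12}
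$$

*(b) At this iterate and at each of its tame trial points, $x$ and $f$ are within $O(2^{-L})$ of $x^{\rm in}$ and $f^{\rm in}$ on $G$. At every level $i$,*

$$
w(e_{i,+})+w(e_{i,-})\le-\gamma_i/3.
$$

*Proof.* We use induction on the iteration. At the current iterate, (b) holds by (11) or by the induction hypothesis. In particular, the entries of $x$ and $z$ on $G$ are bounded by $7$ in absolute value.

(a) Let $Y$ be the maximum of $|x^+|$ on $G$. By (4), $x^+=O(\epsilon)$ on the edges that are off, and $z^+=O(\eta+\epsilon Y)$ on those that are on. Propagating along $T(s)-e$ gives

$$
\Delta f_i=\tilde O(1+\epsilon Y)\quad(i\notin U),\qquad \sigma\Delta f_i=-\chi_iz_e^++\tilde O(1+\epsilon Y)\quad(i\in U).
$$

By (3), (7) and Fact 1,

$$
x_e^+=F_j(s)+\omega z_e^++\tilde O(\eta+\epsilon Y),\qquad Y=\tilde O(1+\epsilon|z_e^+|+\epsilon Y).
$$

Equation (4) at $e$ says that $x_e^+=D_ew_e^+$ and $z_e^+=-(1-D_e)w_e^+$, both up to $O(\eta+\epsilon Y)$. Therefore

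$$
\big(D_e+\omega(1-D_e)\big)w_e^+=F_j(s)+\tilde O(\eta+\epsilon Y).
$$

The coefficient on the left is at least $\omega$. So $\epsilon|w_e^+|=\tilde O(1+\epsilon Y)$, and hence $Y=\tilde O(1)$. This proves everything in (a) except the last estimate in (12). That estimate holds because the rung $u_jv_j$ is on and $v_{j+1}\notin U$.

(b) Write $\approx$ for equality up to $\tilde O(2^{-4L})$. By (a) and the bound on the age, $x\approx x^{\rm in}$ on $G$, and $z\approx z^{\rm in}$ on the rungs, the links and the root loop.

Let $H_i=\sigma(f-f^{\rm in})(v_i)$. Then $H_{L+1}\approx0$ and $\sigma(f-f^{\rm in})(u_i)\approx-H_i$. By (11),

$$
w(e_{i,+})\approx H_{i+1}-H_i,\qquad w(e_{i,-})\approx H_i+H_{i+1}-\gamma_i.
$$

Tameness implies that $H_i$ lies between $H_{i+1}$ and $\gamma_i-H_{i+1}$, up to the same error. By downward induction, $0\le H_i\le\gamma_i$ for $1\le i\le L$, again up to $\tilde O(2^{-4L})$. Also $H_i\approx H_1$ for $i\le0$. This gives the bound on $f$.

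The sum of the two switch values is $\approx2H_{i+1}-\gamma_i$. It is at most $-\gamma_i/3$, because $\gamma_{i+1}=\gamma_i/4$ and $\gamma_i\ge2^{-3L}$. ∎

By Lemma 2 and (2), every point covered by Lemma 3(b) has the following properties.

- **(P1)** The rungs, the links and the root loop are on. The other loops of $G$ and the entries of cost $1$ are off.
- **(P2)** A switch is off whenever the other switch of its level has $w\ge-W$.
- **(P3)** We have $Q\le0$ outside the reservoir block, $Q=-1+o(1)$ on the switches, and (10) holds.

We next show that the line search reduces to comparing $R_\alpha$ with $\alpha\beta/4$.

**Lemma 4.** *In the setting of Lemma 3, suppose that $e$ is on or that $F_j(s)=\beta$. There is a sequence $\varrho_L\to0$ such that:*

*(a) if $R_\alpha\ge(\frac14+\varrho_L)\alpha\beta$ on some switch, then $\alpha$ and all longer steps fail the test;*

*(b) if the trial point is tame and $R_\alpha$ vanishes except on one switch, where it is at most $(\frac14-\varrho_L)\alpha\beta$, then $\alpha$ passes the test.*

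*Proof.* Consider a step that either passes the test or satisfies the hypothesis of (b). We claim that $\alpha\Delta f=\tilde O(1)$.

If $e$ is on or the trial point is tame, this follows from Lemma 3. Otherwise $w_e^+>0$ and $|Q_{\alpha,e}|\le\sqrt\phi$. Since $x_\alpha=\tilde O(1)$, this gives $w_{\alpha,e}\le\tilde O(1)$. Thus $\alpha w_e^+=\tilde O(1)$, and the claim follows from Lemma 3(a).

Now (5) gives $\widehat{\mathcal E}_\alpha=(1-\alpha)\widehat{\mathcal E}-(0;0;R_\alpha)+\tilde O(\alpha\eta)$, where all terms are $\tilde O(1)$. Hence

$$
\phi_\alpha=(1-\alpha)^2\phi-2(1-\alpha)\langle Q,R_\alpha\rangle+\|R_\alpha\|^2+\tilde O(\alpha\eta).
$$

By (P3), every entry of $R_\alpha$ makes a nonnegative contribution. Keep only one switch, and write $R_\alpha=\Lambda\alpha\beta$ and $Q=-c_0$ on it. We obtain

$$
\phi_\alpha-(1-2\bar\mu\alpha)\phi\ \ge\ \alpha\big[4c_0\Lambda\beta-2(1-\bar\mu)\phi\big]+\alpha^2\big[\phi-4c_0\Lambda\beta+2\Lambda^2\beta^2\big]-\tilde O(\alpha\eta).
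$$

By (P3), $c_0=1+o(1)$ and the first bracket equals $\beta(4c_0\Lambda-1+o(1))$. The second bracket is at least $2(c_0-\Lambda\beta)^2\ge0$. Together with the monotonicity of $R_\alpha/\alpha$, this proves (a).

In case (b) no entry has been dropped, so the inequality is an equality up to $\tilde O(\alpha\eta)$. The second term is then $\tilde O(\alpha2^{-4L})$, and (b) follows. ∎

### 4.2 Crossing the quadratic piece

When a switch turns off, the tree falls into two parts. The potentials of one part then move until the other switch of that level turns on. The danger is that this switch stops with $D$ slightly below one. A long step with a slightly wrong Jacobian could then be accepted. The next lemma shows that this never happens.

**Lemma 5.** *Suppose that the run is regular up to an iterate of type $(s,e)$ and age at most $2^{-4L}-\alpha_*/2$. Let $e$ have level $j$, and assume that:*

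- *$e$ is off and $F_j(s)=\beta$;*
- *the other switch $e'$ of level $j$ has $w\le-\alpha_*^2$;*
- *the switches of $T(s)-e$ have $\alpha_*\le w\le2W/3$.*

*Then, after finitely many steps of total size $\tilde O(\eta)$, the run reaches an iterate of type $(s,e)$ with $\eta\le w_e\le2\eta$. It is regular up to that iterate, and the values of $w$ on the switches of $T(s)-e$ have changed by $\tilde O(\eta)$.*

*Proof.* In this proof $w$, $D$ and $R_\alpha$ refer to $e$, unless another edge is named. Call a step *short* if $w_\alpha\le2\eta$. Suppose that all steps since the given iterate have been short, and consider a short trial step.

By (12), $\Delta w\ge\beta/(2(D+\omega))$. The steps taken with $D=0$ increase $w$ by $O(1)$ in total, so their sizes sum to $\tilde O(\epsilon)$. The steps taken with $D>0$ increase $w$ by $O(\eta)$ in total, so their sizes sum to $O(\eta)$.

By Lemma 3(a), the switches of $T(s)-e$ therefore change by $\tilde O(\eta)$. So does $w_e+w_{e'}$. Since $w_e$ increases and $\eta=O(2^{-2L}\alpha_*^2)$, the switch $e'$ stays off. Thus the trial point is tame. By (P1) and (P2) it has type $(s,e)$, and its linearization error is supported on $e$.

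It remains to determine the accepted steps. We distinguish three stages.

*Stage 1: $D<1/L$.* Consider a trial step with $w_\alpha\ge3\eta/L$. Then $h(\eta_\alpha,w_\alpha)\ge h(\eta,w_\alpha)\ge3w_\alpha/(2L)$, so

$$
R_\alpha\ge w_\alpha/(2L).
$$

If $D>0$, then $\alpha w^+\le w_\alpha$, and (12) gives $\alpha\beta\le(1+o(1))w_\alpha/L$. If $D=0$, then $\alpha w^+\le w_\alpha+1$, and (12) gives $\alpha\beta=\tilde O(\epsilon/\eta)w_\alpha=\tilde O(m)w_\alpha$. In both cases $R_\alpha\ge(\frac12-o(1))\alpha\beta$, so the step is rejected.

All accepted steps in this stage are therefore short. The stage cannot last forever, since $\phi\to0$ by Theorem 1, while (10) holds throughout the stage. It ends with $1/L\le D\le4/L$.

*Stage 2: $1/L\le D\le3/5$.* Parametrize the trial steps by

$$
q=\frac{\alpha\beta}{\eta D^2}.
$$

For $1/5\le q\le1$, equation (12) gives

$$
w_\alpha/\eta_\alpha=D(1+q+o(1)). \tag{13}
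$$

If also $q\le0.65$, the trial point lies in the quadratic piece, and

$$
R_\alpha=\tfrac12\eta_\alpha(w_\alpha/\eta_\alpha-D)^2=(q/2+o(1))\,\alpha\beta.
$$

By Lemma 4, the accepted step has $\frac14-o(1)\le q\le\frac12+o(1)$. At the next iterate, the doubled step $2\alpha$ has parameter $\Psi(q)+o(1)$, where

$$
\Psi(q)=\frac{2q}{(1+q)^2}.
$$

The map $\Psi$ sends $[\frac14,\frac12]$ into $[\frac8{25},\frac49]$. So, if the stage continues, the step $2\alpha$ passes and all longer dyadic steps fail. The accepted parameters thus satisfy $q_{\rm new}=\Psi(q)+o(1)$.

On a neighbourhood of $[\frac14,\frac12]$ we have $0<\Psi'<4/5$, and the fixed point of $\Psi$ there is $q_*$. By (13), the stage lasts $\Omega(\log L)$ steps. Hence its last step has $q=q_*+o(1)$.

At the start of that last step, $\frac3{5\sqrt2}-o(1)\le D\le\frac35$. On the other hand, $\alpha$ is a power of two, so (10) gives

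$$
D^2=\frac{\alpha\beta}{\eta q}\in(1+o(1))\,\tfrac9{16}\,2^{\mathbb Z}.
$$

The only possibility is $D^2=\frac9{32}+o(1)$. The next iterate therefore has $D=\frac34+o(1)$.

*Stage 3: $D=\frac34+o(1)$.* By (10), the trial steps have $q\in(1+o(1))q_*2^{\mathbb Z}$, and (13) still holds. When $w_\alpha\ge\eta_\alpha$,

$$
R_\alpha=\eta_\alpha(1-D)\Big(\frac{w_\alpha}{\eta_\alpha}-\frac{1+D}2\Big).
$$

This gives the following limiting values.

| $q$ | $w_\alpha/\eta_\alpha$ | $R_\alpha/(\alpha\beta)$ |
|---|---|---|
| $2q_*$ | $1.371\ldots$ | $0.266\ldots$ |
| $q_*$ | $1.060\ldots$ | $0.199\ldots$ |

By Lemma 4, the step with $q=q_*+o(1)$ is taken. It is short, and it ends with $\eta\le w_e\le2\eta$. ∎

### 4.3 The main result

We can now prove the lower bound.

**Theorem 2.** *Fix any parameters as in Section 2.1. For every sufficiently large $L$, there is a normalized OT problem of size $n=O(L)$, with positive marginals and rational data of $O(L)$ bits each, on which Algorithm 1 satisfies*

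$$
\|X^k\mathbf 1-a\|_\infty\ge2^{-100L/\tau}\quad\text{and}\quad\epsilon^k\ge2^{-100L/\tau}\qquad\text{for all }k\le2^L,
$$

*in the original units. During these iterations, the iterates are bounded by a constant, and only $O(n)$ entries have $D>0$.*

*Proof.* Take the problem of Section 3. For $0\le t\le2^L$, define

$$
\xi_0(t)=2^L-t,\qquad \xi_j(t)=|\xi_{j-1}(t)-2^{L-j}|\quad(1\le j\le L).
$$

For $j\ge1$, $\xi_j(t)$ is the distance from $t$ to the nearest odd multiple of $2^{L-j}$. So at each integer $0<t<2^L$, exactly one $\xi_j$ vanishes.

For an integer $0\le t<2^L$, let $s_j(t)$ be the sign of $\xi_{j-1}-2^{L-j}$ on $(t,t+1)$. Then $s(0)=(1,\dots,1)$, and $s(t+1)$ differs from $s(t)$ exactly at the level $j$ with $\xi_j(t+1)=0$. By (7) and the chain rule,

$$
F_j(s(t))=\beta\big(\xi_j(t+1)-\xi_j(t)\big). \tag{14}
$$

We claim that for each $t=0,\dots,2^L-1$, the run is regular up to an iterate with the following properties:

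1. the edges of $T(s(t))$ are on, and the other edges of $G$ are off;
2. its age is $t\alpha_*+\tilde O(t\eta)$;
3. at each level $j$, the deviation $E_j=w(e_{j,s_j(t)})-\alpha_*\beta\xi_j(t)$ satisfies
$$
-t\,2^L\beta\alpha_*^2-\tilde O((t+1)\eta)\ \le\ E_j\ \le\ \tilde O((t+1)\eta).
$$

For $t=0$ this is iterate $J+1$, by (11). Suppose that the claim holds for some $t\le2^L-2$.

Lemma 3(a) applies to each switch of $T(s(t))$, and gives $w^+=F_i(s(t))+\tilde O(\eta)$ at level $i$. By (14), the trial step $\alpha_*$ moves this switch to $\alpha_*\beta\xi_i(t+1)+E_i'$, where

$$
E_i'=(1-\alpha_*)E_i-\beta\alpha_*^2\,\xi_i(t)+\tilde O(\eta). \tag{15}
$$

In particular $E_i'=o(\alpha_*)$, and the trial point is tame.

Let $j$ be the level with $\xi_j(t+1)=0$, and let $e'$ be its switch in $T(s(t))$. Since $\xi_j(t)=1$ and $\tilde O(2^L\eta)=o(\alpha_*^2)$, equation (15) shows that at the trial point

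$$
-o(\alpha_*)\le w_{e'}\le-\alpha_*^2.
$$

The other switches of $T(s(t))$ end in $[\alpha_*,2W/3]$. By (P1) and (P2), no other entry changes its status. The linearization error is therefore supported on $e'$, where it equals $-w_{e'}+\eta_\alpha/2=o(\alpha_*)$. By Lemma 4(b), the step $\alpha_*$ passes the test.

The step $\alpha=2\alpha_*$ gives $w_{e'}=-(1+o(1))\alpha_*\beta$, so $R_\alpha=(\frac12+o(1))\alpha\beta$ on $e'$. By Lemma 4(a), this step and all longer ones fail. Hence Algorithm 1 takes the step $\alpha_*$.

Let $e$ be the other switch of level $j$. The new iterate has type $(s(t+1),e)$, and $F_j(s(t+1))=\beta$ by (14). All hypotheses of Lemma 5 hold. That lemma turns $e$ on with $0\le E_j\le2\eta$, and changes the age and the other deviations by $\tilde O(\eta)$. The constants in these increments and in (15) do not depend on $t$, and the old deviations enter (15) with a factor less than one. This proves the claim for $t+1$.

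Each of the $2^L-1$ rounds takes at least two iterations, so the run is regular at least up to iterate $2^L$.

We return to the original units. The marginal constraint at the root is violated by $3m$ up to iterate $J$. Afterwards it is violated by $(\frac32+o(1))m$, by Lemmas 2 and 3(b). Throughout, $\epsilon^k\ge\epsilon^J/3$. Lemma 1 gives $m\ge\epsilon^J=\Omega(2^{-96L/\tau})$, which proves the two inequalities.

Boundedness follows from the proof of Lemma 1 and from Lemma 3(b). Entries with $D>0$ belong to $G$ or to the reservoir block, so there are $O(n)$ of them. ∎

Theorem 2 rules out every iteration bound that is polynomial in $n$, the bit length of the data and $\log(1/\mathrm{tol})$. It applies whether the method is stopped on the KKT residual or on the smoothing parameter; both criteria are used in [7]. In terms of the tolerance, $\Omega(\mathrm{tol}^{-\tau/100})$ iterations are needed on problems of size $O(\log(1/\mathrm{tol}))$. The power of $1/\mathrm{tol}$ in Theorem 1 therefore cannot be removed.

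The delay is not caused by a distant solution. The problem restricted to $G$ is feasible, because $G$ has all loops. It has an optimal dual solution bounded by $2n$ times its largest cost, and this solution also satisfies the constraints of cost $1$. So from iterate $J$ on, all the iterates above lie within $\tilde O(2^{-12L})$ of an optimal pair.

## 5 Conclusions

We have shown that the Huber-based squared smoothing Newton method is pseudo-polynomial, but not polynomial, on normalized OT problems. From a cold start, it can pass through a superlinear phase and then spend exponentially many iterations with an essentially constant residual.

The result has limits. It concerns Algorithm 1 as stated, with backtracking factor $1/2$, and without the data rescaling and row deletion used in the implementation of [7]. The instances are symmetric and finely tuned, and the constants are large. They do not conflict with the good performance reported in [7] at tolerance $10^{-8}$.

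Two questions remain open. Our example relies on $\tau>0$, which lets the smoothing parameter fall far below the residual, and we do not know whether the method is polynomial on OT problems when $\tau=0$. We also do not know whether a small random perturbation of the data gives a polynomial bound in expectation.

## Appendix A: Proofs

**Proof of Theorem 1.** The argument is a quantitative version of the usual analysis of regularized Newton methods; compare [12, 7]. Write $\lesssim$ for an inequality up to a factor $n^{O(1)}$.

Let $0\le D\le1$ and $0<\epsilon\le\epsilon^0$. Suppose that $x'$, $y'$ and $z'=-\sigma A^Ty'$ satisfy

$$
Ax'+\kappa_p\epsilon y'=r_1,\qquad (1-D+\kappa_c\epsilon)x'+Dz'=r_2.
$$

The second equation can be written as

$$
(1-D)\big[(1+\kappa_c\epsilon)x'-r_2\big]+D\big[z'+\kappa_c\epsilon x'-r_2\big]=0,
$$

so the two brackets have a nonpositive inner product. By the first equation, $\langle x',z'\rangle=\sigma\kappa_p\epsilon\|y'\|^2-\sigma\langle r_1,y'\rangle$. Expanding the inner product gives

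$$
\epsilon\|(x',y')\|\lesssim\|(r_1,r_2)\|. \tag{16}
$$

Let $(x^*,y^*)$ be an optimal pair with entries bounded by one. By (2), its residuals $(P,Q)$ at parameter $\epsilon$ have norm $\lesssim\epsilon$. By the mean value theorem for $h(\epsilon,\cdot)$, estimate (16) applies to $(x-x^*,y-y^*)$. Hence $\epsilon\|(x,y)\|\lesssim\theta$ at every iterate.

Since $|\Delta\epsilon|\le\epsilon$, the linear system for $(\Delta x,\Delta y)$ has a right-hand side of norm $\lesssim\theta$. Applying (16) again gives $\|(\Delta x,\Delta y)\|\lesssim\theta/\epsilon$.

For $\alpha\le1/2$ we have $\epsilon_\alpha\ge\epsilon/2$, so $R_\alpha\le\alpha^2(|\Delta w|+\epsilon)^2/\epsilon$. Using (5) and $\epsilon^+\le\delta\theta$, we obtain

$$
\theta_\alpha\le\big(1-(1-\delta)\alpha\big)\theta+n^{O(1)}\alpha^2\theta^2/\epsilon^3.
$$

Because $2\bar\mu<1-\delta$, every $\alpha\le n^{-O(1)}\epsilon^3/\theta$ passes the test strictly.

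The merit function decreases whether or not ties are rejected. Hence $\theta^2\le(\epsilon^0)^2+2$ and, as in [7, Lemma 3], $\epsilon\ge\delta\min\{1,\theta^{1+\tau}\}$. The accepted step therefore satisfies $\alpha\ge n^{-O(1)}\theta^{2+3\tau}$. It multiplies $\theta$ by a factor of at most $1-\bar\mu\alpha$. So $\theta$ is halved within $n^{O(1)}\theta^{-(2+3\tau)}$ iterations, and summing over the dyadic scales above $\mathrm{tol}$ proves the theorem. ∎
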